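\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\De}{\Delta}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ts}{T^{*}}
\newcommand{\Tm}{T_{\max}}
\newcommand{\Hg}{H_{\mathrm{grp}}}
\newcommand{\one}{\mathbf{1}}
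\newcommand{\bn}{\mathbf{n}}
\newcommand{\perr}{p_{\mathrm{err}}}

\title{The price of a fixed budget is paid once:\\
a direct-sum theorem for semi-overlapping multi-bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pure exploration with fixed confidence has an exact complexity, the characteristic time. With a fixed budget it does not: even for best arm identification, every strategy loses a factor on some instance, and this factor grows with the number of arms. We show that when many bandits share the budget, the loss is incurred only once.

Consider $M$ bandits with $K$ arms each, an arbitrary identification question for each bandit, and an arbitrary pattern of shared (semi-overlapping) evaluations. Let $\Ts$ be the characteristic time of the whole problem and $\Tm$ that of its hardest single bandit. For independent sub-Gaussian rewards, and for exponential families with means in a compact interval, one anytime algorithm that knows neither quantity errs after $n$ pulls with probability at most $\exp(-n/(\Ts+O(K\Tm))+o(n))$. The bound has an explicit finite-sample form and extends to dependent rewards. The coefficient $1$ of $\Ts$ cannot be lowered for any question, and the additive term has the optimal worst-case order for all $M\ge K\ge2$. Thus the amortized fixed-budget complexity of pure exploration equals its fixed-confidence complexity.

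For sequential support network learning, this gives an adaptive algorithm with an asymptotically sharp error exponent in large sparse networks, and it identifies the true gain from shared evaluations.
\end{abstract}

\section{Introduction}\label{sec:intro}

In \emph{pure exploration}, a forecaster samples the arms of a \emph{multi-armed bandit} (MAB) in order to answer a question about their means. The standard question is \emph{best arm identification} (BAI) \citep{audibert2010}. If the forecaster may choose when to stop, error probability $\delta$ costs $(1+o(1))\Ts\log(1/\delta)$ pulls on average. Here $\Ts$ is the \emph{characteristic time} of the instance, and a single algorithm achieves this cost on all instances \citep{garivier2016,degennekoolen2019}.

In many applications the number $n$ of trials is fixed in advance, and one would like to invert this formula and obtain error probability $\exp(-n/\Ts)$. This is impossible. For Gaussian BAI with $K\ge3$ arms, every strategy falls short of this exponent by a factor of at least $1+\frac18\log K$ on some instance \citep{goldberger2026}; the order $\log K$ goes back to \citet{carpentier2016}. For other questions the factor can be as large as $K$ \citep{degenne2023}.

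\paragraph{Many bandits and one budget}
In the \emph{multi-bandit} (MMAB) problem of \citet{gabillon2011}, $M$ bandits compete for the same $n$ trials. \citet{antos2025} introduced its \emph{semi-overlapping} version (SOMMAB), in which one trial returns separate rewards to several bandits. Their motivation is \emph{sequential support network learning} (SSNL). There, each of $M$ tasks, clients or agents looks for its most useful set of partners, and a joint trial of a coalition is informative for all its members.

The known guarantees for these models lose a factor on the \emph{total} complexity. The GapE algorithm loses a constant and has to be told the complexity. \citet{antos2025} name guarantees for its adaptive variants as an open challenge, along with the use of variances and questions other than BAI. The parameter-free algorithm of \citet{bubeck2013}, for bandits without overlap, has a factor $8\log(MK)$ in its bound.

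\paragraph{Why many bandits may be easier than one}
The single-bandit lower bounds rest on an event that is about as likely as the error itself and that makes the instance look much harder than it is. An event of this probability can seriously distort one bandit, but not a large number of independent bandits. This suggests the following question:\\
\emph{If many identification problems share a hard budget, can a forecaster who knows nothing about their difficulty be as efficient as one who is free to choose when to stop?}

In this paper we show that the answer is yes, with the exact leading constant. For arbitrary questions and arbitrary overlap, with independent rewards, we prove that
\begin{equation}\label{eq:intro}
 \limsup_{n\to\infty}\frac{n}{\log(1/\text{error probability})}\ \le\ \Ts+700\,\kappa K\Tm .
\end{equation}
Here $\Tm$ is the largest characteristic time of a single bandit (or $1$, if that is larger). The constant $\kappa$ depends only on the reward family and equals $1$ for sub-Gaussian rewards. Without overlap $\Ts$ is the sum of the $M$ individual characteristic times, whereas the second term does not depend on $M$. We prove lower bounds for both terms. We also give the form of \eqref{eq:intro} for dependent rewards within a trial, and we correct the claim of \citet{antos2025} that overlap of order $r$ always multiplies the exponent by $r$.

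The paper is organized as follows. Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} defines the model. Section~\ref{sec:algo} describes the algorithm. Section~\ref{sec:bounds} states and proves the upper and lower bounds, and Section~\ref{sec:appl} applies them to SSNL. Sections~\ref{sec:discussion} and~\ref{sec:future} contain the conclusion and open problems. The lemmata are proved in the Appendix.

\section{Related work}\label{sec:related}

\paragraph{Fixed budget versus fixed confidence}
Characteristic times go back to \citet{chernoff1959}. The best exponent of a non-adaptive allocation chosen with knowledge of the means, the \emph{static oracle}, was found by \citet{glynn2004}. \citet{qin2022} asked whether fixed-budget BAI has a uniformly attainable complexity, and \citet{degenne2023} and \citet{goldberger2026} showed that it does not. \citet{komiyama2022} characterize minimax exponents through a game, and \citet{komiyama2025} approximate them within a factor of two by a one-shot game. The closest general result to ours is the reduction of \citet{balagopalan2026}, which turns a fixed-confidence algorithm into a fixed-budget one at the cost of a logarithmic factor. In \eqref{eq:intro} the loss is additive, and its relative size vanishes as comparable bandits are added.

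\paragraph{Multi-bandits and overlap}
The bounds of \citet{gabillon2011}, \citet{bubeck2013} and \citet{antos2025} are compared with ours in Section~\ref{sec:bounds}. \citet{scarlett2019} study bandits that share entire arms. For thresholding, which may be viewed as a multi-bandit problem with one arm per bandit, \citet{locatelli2016} obtain the optimal exponent up to a constant without knowing the complexity. Our repair rounds follow their principle of sampling where the evidence is weak.

\paragraph{Hypothesis testing}
\citet{lalitha2016} show that a test can reach the exponents of sequential testing if it may exceed its sample size with exponentially small probability. Our budget is never exceeded; the additional samples for a troublesome bandit are taken from the other bandits. \citet{wei2014} studies a budget shared among several binary tests by Bayesian approximate dynamic programming.

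\paragraph{Techniques}
Our planning step trades progress against the information that would expose a wrong estimate, and it is analyzed by a minimax argument. This follows the estimation-to-decisions principle of \citet{foster2021}. The factor $K$ enters through the Cauchy--Schwarz step behind the information ratio of \citet{russo2016}. We also use the Lipschitz extension formula of \citet{mcshane1934}, the tracking of cumulative allocations of \citet{garivier2016}, and the colouring argument of \citet{janson2004}. To reach the constant $1$ we add two devices: a plan that stays valid when an unknown set of bandits is exempted from the main charge, and a repair rule with a self-adjusting target.

\section{Multi-Bandit Problem Setup}\label{sec:setup}

There are $M$ bandits and $N$ \emph{evaluation groups}. Bandit $m$ has one arm $(m,g)$ in each group $g$ of a set $G_m$ of size $K$, and every group contains at least one arm. Pulling a group costs one unit of budget and returns a reward for each of its arms. The reward vectors of a group are i.i.d., and different groups are independent. We think of all rewards as drawn in advance, and call the rewards of all arms of bandit $m$ its \emph{reward table}. An ordinary MMAB is the case of disjoint sets $G_m$.

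The means $\mu_{mg}$ lie in a closed interval $\X$, possibly $\mathbb{R}$. The vector $\mu_m=(\mu_{mg})_{g\in G_m}$ belongs to a known set $\Theta_m\subseteq\X^{G_m}$, and an \emph{instance} is a point $\mu\in\prod_m\Theta_m$. The \emph{question} of bandit $m$ is a known non-constant map $j_m^*$ from $\Theta_m$ to a finite set of answers. For BAI, $\Theta_m$ consists of the vectors with a unique largest coordinate and $j_m^*$ returns that coordinate. After at most $n$ pulls the forecaster outputs answers $J_1(n),\dots,J_M(n)$. We study
\[
 \perr(n)=\Prob{\exists m: J_m(n)\ne j_m^*(\mu_m)}
 \qquad\text{and}\qquad
 h(\mu)=\limsup_{n\to\infty}\frac{n}{\log(1/\perr(n))}.
\]
The maximum and the average of the $M$ individual error probabilities lie between $\perr(n)/M$ and $\perr(n)$, so they lead to the same $h$.

The rewards produced by one trial may be dependent.

\begin{definition}\label{def:dep}
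For an integer $\varrho\ge1$, the rewards are \emph{$\varrho$-dependent} if there is a graph on the bandits with the following property. For each $m$, the set $A_m$ consisting of $m$ and its neighbours has size at most $\varrho$, and the reward table of $m$ is independent of the joint reward table of the bandits outside $A_m$.
\end{definition}

We can take $\varrho=1$ if there is no overlap, or if the rewards within each trial are independent, however large the overlap. If groups have at most $r$ arms, we can always take $\varrho=Kr$.

Throughout, an \emph{average} of rewards means their arithmetic mean projected onto $\X$. The average of the first $s$ rewards of arm $(m,g)$ is $\hmu_{mg,s}$.

\begin{assumption}\label{as:d}
A continuous function $d:\X^2\to[0,\infty)$ with $d(x,x)=0$ and a constant $\kappa\ge1$ are known, such that
\begin{align}
 \bigl|\sqrt{d(x,z)}-\sqrt{d(y,z)}\bigr|&\le\sqrt{\kappa\, d(x,y)}
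 &&\text{for all }x,y,z\in\X,\label{eq:D1}\\
 \Prob{s\,d(\hmu_{mg,s},\mu_{mg})>u}&\le2e^{-u}
 &&\text{for all arms, }s\ge1\text{ and }u\ge0.\label{eq:D2}
\end{align}
\end{assumption}

\begin{lemma}\label{le:families}
Assumption~\ref{as:d} holds in the following cases.
\begin{itemize}
\item[(a)] The rewards are $\sigma^2$-sub-Gaussian, $d(x,y)=(x-y)^2/(2\sigma^2)$ and $\kappa=1$.
\item[(b)] The rewards come from a one-parameter natural exponential family, $\X$ is a compact interval in the interior of its range of means, $d$ is the Kullback--Leibler divergence, and $\kappa$ is the ratio of the largest to the smallest variance on $\X$.
\end{itemize}
\end{lemma}

An \emph{allocation} is a vector $w\in[0,\infty)^N$. We write $|w|=\sum_gw_g$, $\triangle=\{w:|w|=1\}$, and $\one_m$ for the indicator vector of $G_m$. For $x,y\in\X^{G_m}$ and $\theta\in\Theta_m$, let
\[
 D(w;x,y)=\sum_{g\in G_m}w_g\,d(x_g,y_g),\qquad
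 I_m(w;\theta)=\inf_{\lambda\in\Alt_m(\theta)}D(w;\theta,\lambda),
\]
where $\Alt_m(\theta)=\{\lambda\in\Theta_m:j_m^*(\lambda)\ne j_m^*(\theta)\}$. By \eqref{eq:D1} and the triangle inequality in $\ell^2$,
\begin{equation}\label{eq:triangle}
 \bigl|\sqrt{D(w;x,z)}-\sqrt{D(w;y,z)}\bigr|\le\sqrt{\kappa D(w;x,y)}.
\end{equation}
The \emph{information} $I_m(\cdot\,;\theta)$ is an infimum of linear functions with nonnegative coefficients. Any such function is concave, upper semicontinuous, monotone, positively homogeneous and superadditive.

\begin{definition}\label{def:T}
The \emph{characteristic times} of bandit $m$ and of the whole problem are given by
\[
 \frac1{T_m(\theta)}=\max_{w\in\triangle}I_m(w;\theta),\qquad
 \frac1{\Ts(\mu)}=\max_{w\in\triangle}\min_mI_m(w;\mu_m).
\]
We assume $T_m(\theta)<\infty$ for all $\theta\in\Theta_m$, and put $\Tm(\mu)=\max\{1,\max_mT_m(\mu_m)\}$.
\end{definition}

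Equivalently, $\Ts$ is the least $|w|$ such that $I_m(w;\mu_m)\ge1$ for every $m$. Hence $\Ts\le\sum_mT_m$, with equality if there is no overlap. When the rewards are independent and $d$ is their Kullback--Leibler divergence, $\Ts$ is the usual fixed-confidence characteristic time of the joint problem, because the cheapest way to change the joint answer is to change one bandit.

\section{The Plan-or-Repair Algorithm}\label{sec:algo}

The algorithm has two kinds of rounds. A \emph{planning round} spreads one unit of budget over the groups and records how much information this should give to every bandit. A \emph{repair round} gives one unit to a bandit whose evidence has fallen behind the record.

\paragraph{Estimates and evidence}
Split the rewards of each arm into \emph{blocks}, block $i\ge0$ consisting of the rewards numbered $2^i,\dots,2^{i+1}-1$. The \emph{block estimate} $x_{mg}$ is the average of the last completed block. Plans use these estimates, whereas answers use all the data. Let $\bn=(n_g)$ be the current pull counts and $\hmu_m=(\hmu_{mg,n_g})_{g\in G_m}$. The \emph{evidence} for answer $j$ in bandit $m$ is
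\[
 \inf\{D(\bn;\hmu_m,\lambda):\lambda\in\Theta_m,\ j_m^*(\lambda)\ne j\}.
\]
The algorithm stores the largest evidence $Z_m$ seen so far for any answer in bandit $m$, together with an answer $J_m$ that attained it.

Since the estimate $x_m$ need not belong to $\Theta_m$, we extend the information to all $x_m\in\X^{G_m}$ by
\[
 F_m(w;x_m)=\inf_{\theta\in\Theta_m}\Bigl(\sqrt{I_m(w;\theta)}+\sqrt{\kappa D(w;x_m,\theta)}\Bigr)^2 .
\]

\begin{lemma}\label{le:F}
The function $F_m(\cdot\,;x_m)$ is an infimum of linear functions with nonnegative coefficients. For every $\theta\in\Theta_m$,
\[
 \bigl|\sqrt{F_m(w;x_m)}-\sqrt{I_m(w;\theta)}\bigr|\le\sqrt{\kappa D(w;x_m,\theta)}.
\]
\end{lemma}

In particular, $F_m(w;x_m)=I_m(w;x_m)$ for $x_m\in\Theta_m$.

\paragraph{The plan}
Fix the estimates $x$, and write $F_m(w)=F_m(w;x_m)$ and $F(w)=\min_mF_m(w)$. The plug-in allocation would maximize $F$ over $\triangle$. It may never find out that $x$ exaggerates the difficulty, so we also reward an allocation for exposing errors in $x$.

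A \emph{scenario} is a tuple $\xi=(T,\tau,v,\pi,\alpha,\beta)$ consisting of $v\in\triangle$ and nonnegative numbers $T,\tau,\pi_m,\alpha_{mg},\beta_{mg}$, such that $\sum_m\pi_m\le\varrho$ and, for every $m$,
\begin{align}
 \sqrt{T\,F_m(v)}+\sum_{g\in G_m}\sqrt{v_g\alpha_{mg}}+\pi_m&\ge1,\label{eq:S1}\\
 \tau\max_{w\in\triangle}F_m(w)+\sum_{g\in G_m}\beta_{mg}&\ge\tfrac12.\label{eq:S2}
\end{align}
A scenario describes what the truth might be. The entries $T$, $\tau$ and $v$ stand for $\Ts$, $\Tm$ and the optimal allocation. The entries $\alpha$ and $\beta$ stand for scaled estimation errors, and $\pi$ marks the exempted bandits. The set $\Xi$ of scenarios is convex, since the geometric mean of two nonnegative concave functions is concave. Define
\[
 \Psi(w,\xi)=(T+272\kappa\varrho K\tau)\,F(w)
 +\sum_m\sum_{g\in G_m}w_g\Bigl(\frac{\alpha_{mg}}{16\kappa\varrho}+4K\beta_{mg}\Bigr).
\]

\begin{lemma}\label{le:plan}
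For every $x$ there is a $w\in\triangle$ with $\Psi(w,\xi)\ge1$ for all $\xi\in\Xi$.
\end{lemma}

We call such a $w$ a \emph{plan for $x$}. Finding one is a concave--convex saddle point problem in $O(MK)$ variables, in which the questions appear only through the functions $F_m$. For sub-Gaussian BAI these have the closed form \eqref{eq:bai} below. The algorithm is shown in Figure~\ref{alg:por}.

\begin{figure}[htb]
\centering
\fbox{\begin{minipage}{0.92\textwidth}\small
\begin{algorithmic}
\STATE \textbf{Parameter:} dependence bound $\varrho$
\STATE \textbf{Initialize:} pull each group once, compute all $Z_m,J_m$, set all credits $c_g=1$, set $S=R=P=0$
\FOR{$t=1,2,\ldots$}
 \IF{$(S+R)\,Z_m<S\,P$ for some $m$}
  \STATE \emph{Repair} the first such $m$: $w=\one_m/K$, \ $R\leftarrow R+1$
 \ELSE
  \STATE \emph{Plan}: let $w$ be a plan for the current block estimates $x$
  \STATE $P\leftarrow P+\min\{1,F(w)\}$, \ $S\leftarrow S+1$
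 \ENDIF
 \STATE Set $c_g\leftarrow c_g+w_g$ for all $g$, and pull each group for which $\lfloor c_g\rfloor$ has increased
 \STATE Update all $Z_m$ and $J_m$
\ENDFOR
\STATE \textbf{Return} for budget $n$: the answers $J_m$ stored after round $n-N$
\end{algorithmic}
\end{minipage}}
\caption{The Plan-or-Repair algorithm PoR($\varrho$).}\label{alg:por}
\end{figure}

Since $n_g=\lfloor c_g\rfloor$ and $\sum_gc_g=N+t$ after round $t$, the budget is respected. The sampling rule does not use $n$. It asks each bandit for evidence at least equal to the \emph{target}
\[
 \Lambda=P\cdot\frac{S}{S+R}\qquad(\Lambda=0\text{ initially}),
\]
which is the planned information, discounted by the fraction of time spent on repairs. The discount prevents small fluctuations in many bandits from using up the budget, while a large deficit in one bandit is still repaired at once.

\section{Error probability bounds}\label{sec:bounds}

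We begin with the earlier bounds for BAI with rewards in $[0,b]$. Let $\De_{mg}=|\mu_{mg}-\max_{g'\ne g}\mu_{mg'}|$ be the gaps, $H_m=\sum_{g\in G_m}b^2/\De_{mg}^2$ and $H=\sum_mH_m$. Let $H_{(2)}=\max_i ib^2/\De_{(i)}^2$, where $\De_{(i)}$ is the $i$th smallest of all $MK$ gaps, and let $\overline{\log}(k)=\frac12+\sum_{i=2}^k\frac1i$.

\begin{proposition}[\citealp{antos2025,bubeck2013}]\label{prop:old}
Suppose there is no overlap. GapE, tuned with knowledge of $H$ and run with $n\ge152MK$, satisfies
\[
 \perr(n)\le2MKn\exp\Bigl(-\frac{n-MK+1}{41H-36}\Bigr).
\]
The parameter-free Successive Accepts and Rejects algorithm (SAR) satisfies
\[
 \perr(n)\le2M^2K^2\exp\Bigl(-\frac{n-MK}{8\,\overline{\log}(MK)H_{(2)}}\Bigr).
\]
\end{proposition}

Our main result holds for all questions and all overlap patterns.

\begin{theorem}\label{th:main}
Let Assumption~\ref{as:d} hold and let the rewards be $\varrho$-dependent. For every instance and every $n>N$, PoR($\varrho$) satisfies
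\[
 \perr(n)\le21M\exp\left(-\frac{n-N}{\Ts+700\,\kappa\varrho K\Tm}
 +2K\Bigl(1+\frac M\varrho\Bigr)\log^2(n+1)\right).
\]
In particular, $h(\mu)\le\Ts(\mu)+700\,\kappa\varrho K\Tm(\mu)$.
\end{theorem}

No lower bound can hold at a single instance, because a strategy may guess its answers. We therefore let one bandit vary. For $\tau\ge\Tm(\mu)$, let $\mathcal N_\tau(\mu)$ be the set of instances $\lambda$ that differ from $\mu$ in at most one bandit and have $\Tm(\lambda)\le\tau$. Define the \emph{local fixed-budget complexity}
\[
 C_\tau(\mu)=\inf_{\text{strategies}}\ \sup_{\lambda\in\mathcal N_\tau(\mu)}h(\lambda).
\]
The strategies here may be tailored to $\mu$, $\tau$ and $n$. Let $\Ts_\tau(\mu)$ be defined like $\Ts(\mu)$, with $\Alt_m$ restricted to alternatives having $T_m\le\tau$ (and $\inf\emptyset=\infty$). Finally, let $\mu^{\otimes s}$ consist of $s$ copies of $\mu$ on disjoint sets of groups.

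\begin{theorem}\label{th:lower}
Let Assumption~\ref{as:d} hold. Suppose that all rewards are independent, with laws determined by their means, and that $d$ is the Kullback--Leibler divergence between these laws.
\begin{itemize}
\item[(i)] For every $\mu$ and $\tau\ge\Tm(\mu)$,
\[
 \Ts_\tau(\mu)\le C_\tau(\mu)\le\Ts(\mu)+701\,\kappa K\tau,
\]
and PoR(1) achieves the upper bound for all $\mu$ and $\tau$ at once. If $T_m\le\tau$ on all of $\Theta_m$ for every $m$, the left-hand side equals $\Ts(\mu)$.
\item[(ii)] For every $\mu$,
\[
 \frac{C_\tau(\mu^{\otimes s})}{s}\longrightarrow\Ts(\mu)\qquad\text{as }\tau\to\infty\text{ and }s/\tau\to\infty.
\]
\item[(iii)] For all $M\ge K\ge2$ there is a problem with unit-variance Gaussian rewards and no overlap, in which every instance has $\Tm\le2$ and $\Ts\ge M$, such that every strategy has an instance $\lambda$ with
\[
 h(\lambda)\ge\Ts(\lambda)+K\Tm(\lambda)/16 .
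\]
\end{itemize}
\end{theorem}

Part (ii) is the direct-sum theorem: per copy, a fixed budget costs exactly as much as fixed confidence. Part (iii) shows that the additive term cannot be replaced by $o(K)\Tm$, however many bandits there are.

\begin{example}[Comparison]\label{ex:comparison}
Take BAI with rewards in $[0,b]$, no overlap, and equal complexities $H_m$. By Corollary~\ref{cor:ssnl} below, PoR(1) has
\[
 h\le(1+700K/M)\,H .
\]
The corresponding bounds for GapE are $144H$ \citep{gabillon2011} and $41H-36$, and both require knowledge of $H$. For SAR the bound is $8\,\overline{\log}(MK)H_{(2)}$. This is at least $8H$, and it equals $8\,\overline{\log}(MK)H$ when all gaps are equal. Our bound is the smallest of these for $M>100K$. For a few bandits with many arms, the earlier bounds are better.

For Gaussian BAI, $1/\Ts$ is also the exponent of the static oracle \citep[Theorem~1]{degenne2023}. PoR(1) matches it within the factor $1+700K\Tm/\Ts$, which tends to $1$ as comparable bandits are added.
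\end{example}

\begin{remark}[Choice of $\varrho$]
The smallest valid $\varrho$ gives the best exponent, and a larger one improves the finite-sample term. Suppose that the rewards are independent, $\Ts$ is of order $M\Tm$, and $M\ge K/\epsilon$ for some $\epsilon\in(0,1)$. Then $\varrho=\lceil\epsilon M/K\rceil$ gives the denominator $(1+O(\kappa\epsilon))\Ts$ and the prefactor $M\exp(O(K^2\epsilon^{-1}\log^2n))$. The budget \emph{per bandit} therefore needs to grow only polylogarithmically with $M$.
\end{remark}

\begin{remark}[$r$-order semi-overlapping]\label{rem:r}
When all groups have at least $r$ arms, \citet{antos2025} state the GapE bound of Proposition~\ref{prop:old} with $rn$ in place of $n$ in the exponent. This cannot hold in general. Take $M\ge500$, $b=1$, and two groups, each containing one arm of every bandit, so that $r=M$. Give bandit $1$ Bernoulli rewards with means $(1\pm\De)/2$, where $\De^2=1/M$. Give all other bandits the constant rewards $1$ and $0$. Then $H<4M$, so the stated exponent per pull exceeds $1/164$.

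Exchanging the arms of bandit $1$ preserves $H$, and the divergence per pull between the two instances is $\De\log\frac{1+\De}{1-\De}\le3/M$. By the Bretagnolle--Huber inequality, any strategy has $\perr(n)\ge\frac14e^{-3n/M}$ on one of them. Since $3/M<1/164$, this contradicts the statement for large $n$. The induction in their proof does not cover an arm that is sampled because another arm of its group was selected. The actual gain from overlap is given in Section~\ref{sec:appl}.
\end{remark}

In the proof of Theorem~\ref{th:main}, time wasted by the algorithm is charged to deviations of the rewards. The deviation of the bandit that errs is already fully used in explaining the error. So that bandit and its neighbours may be charged only at rate $O(\kappa K\Tm)$, while the independent remainder may be charged at a rate proportional to $\Ts$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
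Put
\[
 n'=n-N,\qquad B=\kappa K\Tm\ge1,\qquad T_+=\Ts+700\varrho B,\qquad a=n'/T_+ .
\]
A subscript $t$ on $P$, $R$, $\Lambda$ or $Z_m$ denotes the value at the start of round $t$. Without it we mean the value after round $n'$, so that $S+R=n'$. Let $z=\min_mZ_m$.

\smallskip\textbf{Step 1.}
We define the good event. With $\bar x_{mg,i}$ the average of block $i$ of arm $(m,g)$, let
\[
 V_m=\sum_{g\in G_m}\max_{1\le s\le n}s\,d(\hmu_{mg,s},\mu_{mg}),\qquad
 U_m=\sum_{g\in G_m}\ \sum_{i\ge0:\,2^{i+1}-1\le n}2^i\,d(\bar x_{mg,i},\mu_{mg}).
\]
Let $W_m=1+3U_m+V_m$, $W=\sum_mW_m$ and $Y_m=\sum_{q\notin A_m}W_q$. These variables depend only on the reward tables, not on the algorithm. Consider
\[
 \E=\Bigl\{W<4\varrho a\Bigr\}\cap\Bigl\{\forall m:\ 2+V_m+\frac{Y_m}{8\varrho}<a\Bigr\}.
\]

\begin{lemma}\label{le:event}
With $L=2K\log^2(n+1)$, we have $\Prob{\E^c}\le21M\exp(-a+(1+M/\varrho)L)$.
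\end{lemma}

It remains to show that there is no error on $\E$. Suppose that $\E$ holds and that the answer of bandit $m_0$ is wrong. Then $\mu_{m_0}$ was admissible in the infimum that produced $Z_{m_0}$, so $z\le Z_{m_0}\le V_{m_0}$. Writing $A=A_{m_0}$ and $Y=Y_{m_0}$, we have
\begin{equation}\label{eq:good}
 z+2+\frac Y{8\varrho}<a,\qquad Y\le W<4\varrho a,\qquad |A|\le\varrho .
\end{equation}
We will derive the contradiction $n'<T_+a$.

\smallskip\textbf{Step 2.}
We compare the evidence with the planned information. Block $i$ supplies the estimate for group $g$ exactly in the rounds that start with $c_g\in[2^{i+1}-1,2^{i+2}-1)$. These rounds add at most $2^{i+1}+1\le3\cdot2^i$ to $c_g$. Hence, with $w^t$ and $x^t$ the allocation and the estimates of round $t$,
\begin{equation}\label{eq:blocks}
 \sum_{t\le n'}D(w^t;x^t_m,\mu_m)\le3U_m .
\end{equation}

Consider the start of round $t$, and suppose that bandit $m$ has been repaired $k$ times so far. Since $n_g\ge c_g-1$, the count vector $\bn$ dominates $\sum_{t'<t}w^{t'}$. Therefore
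\[
 I_m(\bn;\mu_m)\ge\sum_{t'<t}I_m(w^{t'};\mu_m).
\]
On $G_m$ the vector $\one_m$ dominates every element of $\triangle$, so each repair of $m$ contributes at least $1/(K\Tm)=\kappa/B$ to this sum. In a planning round $t'$, Lemma~\ref{le:F} shows that the square root of the increment of $P$ is at most
\[
 \sqrt{I_m(w^{t'};\mu_m)}+\sqrt{\kappa D(w^{t'};x_m^{t'},\mu_m)}.
\]
The triangle inequality in $\ell^2$ over these rounds, together with \eqref{eq:blocks}, gives
\[
 \sqrt{P_t+\kappa k/B}\le\sqrt{I_m(\bn;\mu_m)}+\sqrt{3\kappa U_m}.
\]
The current evidence for the correct answer is at most $Z_{m,t}$, and $D(\bn;\hmu_m,\mu_m)\le V_m$. So \eqref{eq:triangle} yields $\sqrt{I_m(\bn;\mu_m)}\le\sqrt{Z_{m,t}}+\sqrt{\kappa V_m}$. Altogether,
\begin{equation}\label{eq:evidence}
 \sqrt{P_t+\kappa k/B}\le\sqrt{Z_{m,t}}+\sqrt{2\kappa(W_m-1)} .
\end{equation}

\smallskip\textbf{Step 3.}
We bound the number of repairs. A repair round does not increase the target. A planning round starts with $\Lambda_t\le\min_mZ_{m,t}\le z$. It raises $P$ by at most $1$. For $t\ge2$ it raises the discount factor by $R_t/(t(t-1))\le1/t$, and $P_t\le t-1$. So it raises the target by at most $2$. Consequently
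\begin{equation}\label{eq:target}
 \Lambda_t\le z+2\quad\text{for all }t\le n'+1,\qquad\text{and in particular}\qquad PS/n'\le z+2 .
\end{equation}

Let $k_m$ be the total number of repairs of bandit $m$. If $k_m\ge1$, apply \eqref{eq:evidence} at its last repair, where $k=k_m-1$ and $Z_{m,t}<\Lambda_t\le z+2$. This gives $\kappa k/B\le2(z+2)+4\kappa(W_m-1)$. Since $\kappa,B\ge1$, every bandit satisfies
\begin{equation}\label{eq:crude}
 k_m\le2B(z+2)+4BW_m .
\end{equation}

We use \eqref{eq:crude} only for $m\in A$. For the other bandits we exploit the discount. Assume $R\ge1$, and call a repair \emph{late} if $R_t\ge R/2$. There are at least $(R-1)/2$ late repairs. In each of them $\Lambda_t\le(1-\delta)P_t$, where $\delta=R/(2n')$. If bandit $m$ has a late repair, then its last repair is late. At that round, \eqref{eq:evidence} and the Cauchy--Schwarz inequality give
\[
 P_t+\frac{\kappa(k_m-1)}B
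 \le\Bigl(\sqrt{(1-\delta)P_t}+\sqrt{2\kappa(W_m-1)}\Bigr)^2
 \le P_t+\frac{2\kappa(W_m-1)}\delta .
\]
Thus $k_m\le2BW_m/\delta=4Bn'W_m/R$. Counting the late repairs,
\[
 \frac{R-1}2\le\frac{4Bn'Y}R+2\varrho B(z+2)+4BW .
\]
By \eqref{eq:good}, which also implies $a>1$, we obtain $R\le8Bn'Y/R+37\varrho Ba$. Hence
\[
 R\le\sqrt{8Bn'Y}+37\varrho Ba,
\]
and this is also true for $R=0$. Now use $n'=T_+a$, the inequality of arithmetic and geometric means, and $Y<4\varrho a$:
\[
 2\sqrt{8Bn'Y}\le\frac{T_+Y}{16\varrho}+128\varrho Ba
 \le\frac{\Ts Y}{16\varrho}+175\varrho Ba+128\varrho Ba .
\]
We conclude that
\begin{equation}\label{eq:repairs}
 2R\le\frac{\Ts Y}{16\varrho}+377\varrho Ba .
\end{equation}

\smallskip\textbf{Step 4.}
We bound the number of planning rounds. In a planning round with estimates $x$, the true instance defines a scenario as follows. Let $T=\Ts$ and $\tau=\Tm$, let $v$ attain the maximum that defines $\Ts$, and set
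\[
 \pi_m=\mathbb{I}\{m\in A\},\qquad
 \alpha_{mg}=\mathbb{I}\{m\notin A\}\,\kappa\Ts d(x_{mg},\mu_{mg}),\qquad
 \beta_{mg}=\kappa\Tm\, d(x_{mg},\mu_{mg}).
\]
Condition \eqref{eq:S1} is trivial for $m\in A$. For $m\notin A$, Lemma~\ref{le:F} gives
\[
 1\le\sqrt{\Ts I_m(v;\mu_m)}\le\sqrt{\Ts F_m(v)}+\Bigl(\sum_{g\in G_m}v_g\alpha_{mg}\Bigr)^{1/2},
\]
which implies \eqref{eq:S1}. For \eqref{eq:S2}, let $v'\in\triangle$ attain the maximum that defines $T_m(\mu_m)$. By the same lemma and $v'_g\le1$,
\[
 1\le\Tm I_m(v';\mu_m)\le2\Tm F_m(v')+2\sum_{g\in G_m}\beta_{mg}.
\]

The plan $w$ of this round therefore satisfies
\[
 1\le(\Ts+272\varrho B)F(w)+\frac{\Ts}{16\varrho}\sum_{m\notin A}D(w;x_m,\mu_m)+4B\sum_mD(w;x_m,\mu_m).
\]
As $B\ge1$, this remains true with $\min\{1,F(w)\}$ in place of $F(w)$. Summing over the planning rounds and using \eqref{eq:blocks},
\[
 S\le(\Ts+272\varrho B)P+\frac{\Ts Y}{16\varrho}+4BW .
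\]
Multiply by $S/n'\le1$, and apply \eqref{eq:target} and \eqref{eq:good}. Since $S^2/n'=(n'-R)^2/n'\ge n'-2R$, we get
\[
 n'-2R\le\Ts(z+2)+\frac{\Ts Y}{16\varrho}+288\varrho Ba .
\]
Adding \eqref{eq:repairs} and using \eqref{eq:good} once more,
\[
 n'\le\Ts\Bigl(z+2+\frac Y{8\varrho}\Bigr)+665\varrho Ba<(\Ts+700\varrho B)\,a=n' .
\]
This contradiction completes the proof.
\end{proof}

The lower bounds use a standard change of measure, in the form given by \citet{komiyama2022} and \citet{degenne2023}. Here each instance specifies the joint law of the rewards of every group. We write $\KL_g(\mu,\lambda)$ for the divergence between the two laws of group $g$, which is finite in all our uses.

\begin{lemma}\label{le:change}
If a strategy has $h(\mu)<\infty$, then there is a $w\in\triangle$ such that $1/h(\lambda)\le\sum_gw_g\KL_g(\mu,\lambda)$ for every instance $\lambda$ in which some bandit has a different correct answer than in $\mu$.
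\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
By independence, $\sum_gw_g\KL_g(\mu,\lambda)=\sum_mD(w;\mu_m,\lambda_m)$.

\smallskip\textbf{Part (i).}
The lower bound is trivial for a strategy with $h(\mu)=\infty$. Otherwise apply Lemma~\ref{le:change} to all instances obtained by replacing one $\mu_m$ by an alternative with $T_m\le\tau$. With $I_m^\tau$ the information against these alternatives,
\[
 \inf_{\lambda\in\mathcal N_\tau(\mu)}\frac1{h(\lambda)}\le\min_mI_m^\tau(w;\mu_m)\le\frac1{\Ts_\tau(\mu)}.
\]
For the upper bound, let $\lambda\in\mathcal N_\tau(\mu)$. Adding an optimal allocation for the changed bandit to an optimal allocation for $\mu$ shows that $\Ts(\lambda)\le\Ts(\mu)+\tau$. Now apply Theorem~\ref{th:main} with $\varrho=1$.

\smallskip\textbf{Part (ii).}
Both $\Ts$ and $\Ts_\tau$ are additive over disjoint copies, and $\Tm$ is unchanged. By (i),
\[
 \Ts_\tau(\mu)\le C_\tau(\mu^{\otimes s})/s\le\Ts(\mu)+701\kappa K\tau/s .
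\]
Every alternative has finite $T_m$, so $I_m^\tau$ decreases pointwise to $I_m$ as $\tau\to\infty$. For $\epsilon>0$, the sets $\{w\in\triangle:\min_mI_m^\tau(w;\mu_m)\ge1/\Ts(\mu)+\epsilon\}$ are compact, decrease with $\tau$, and have empty intersection. They are thus empty for large $\tau$, which proves $\Ts_\tau(\mu)\to\Ts(\mu)$.

\smallskip\textbf{Part (iii).}
Let $\delta=K/(4M)\le1/4$. With $\one$ the all-ones vector and $e_i$ the unit vectors of $\mathbb{R}^K$, let
\[
 \Theta_m=\{0,\ \one,\ \one+\delta e_1,\ \dots,\ \one+\delta e_K\}.
\]
The question is whether $\mu_m=0$. Then $T_m(0)=T_m(\one)=2$ and $T_m(\one+\delta e_i)=2/(1+\delta)^2\ge1$.

Let $\mu_m=\one$ for all $m$. If $h(\mu)=\infty$ we are done, so take $w$ from Lemma~\ref{le:change}. Define $\lambda$ by setting a bandit of least total weight to $0$, and by raising an arm of least weight by $\delta$ in every other bandit. Then
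\[
 \frac1{h(\lambda)}\le\frac1{2M}+\frac{\delta^2}{2K}=\frac1{2M}\Bigl(1+\frac K{16M}\Bigr),
 \qquad\text{so}\qquad h(\lambda)\ge2M-\frac K8 .
\]
On the other hand, $(1+\delta)^{-2}\le1-\delta$ and $2(M-1)\ge M$ give
\[
 \Ts(\lambda)=2+\frac{2(M-1)}{(1+\delta)^2}\le2M-M\delta=2M-\frac K4 .
\]
Since $\Tm(\lambda)=2$, the claim follows.
\end{proof}

\begin{remark}[The additive term must grow linearly with $\varrho$]
Let $M$ bandits share $16$ groups and have one private arm each. The rewards are unit-variance Gaussian, with pairwise correlation $1/2$ inside a shared group, so $\varrho=M$. Listing the private mean first, let $\Theta_m$ consist of $(\pm1,0)$ and $(1,\gamma e_i)$, $i\le16$, where $\gamma^2=16/M$. The question is the sign of the private mean, and $\Tm=1$ on all instances.

Let all $\mu_m=(1,0)$. If $h(\mu)<\infty$, take $w$ from Lemma~\ref{le:change}. Form $\lambda$ by moving the bandit with the lightest private arm to $(-1,0)$ and all others to $(1,\gamma e_i)$, where $i$ is the lightest shared group. The inverse covariance of that group is $2(\mathrm{Id}-\one\one^{\top}/(M+1))$, so $\KL_i(\mu,\lambda)\le2\gamma^2$. Hence $1/h(\lambda)\le2/M+2\gamma^2/16=4/M$, while $\Ts(\lambda)\le1/2+2/\gamma^2$. Thus $h(\lambda)\ge\Ts(\lambda)+(\varrho-4)/8$.
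\end{remark}

\section{Applications to sequential support network learning}\label{sec:appl}

In SSNL the bandits are the entities, the arms of an entity are its candidate partner sets, and the groups are the coalitions that are tried together. For rewards in $[0,b]$, define the \emph{group complexity}
\[
 \Hg=\sum_{g=1}^N\ \max_{m:\,g\in G_m}\frac{b^2}{\De_{mg}^2}\ \le\ H .
\]

\begin{corollary}\label{cor:ssnl}
Consider BAI in a SOMMAB with $\varrho$-dependent rewards in $[0,b]$. For $n>N$, PoR($\varrho$) with $\X=\mathbb{R}$ and $d(x,y)=2(x-y)^2/b^2$ satisfies
\[
 \perr(n)\le21M\exp\left(-\frac{n-N}{\Hg+700\,\varrho K\max_mH_m}
 +2K\Bigl(1+\frac M\varrho\Bigr)\log^2(n+1)\right).
\]
\end{corollary}

\begin{proof}
The rewards are $(b^2/4)$-sub-Gaussian, so Lemma~\ref{le:families}(a) applies. With $g^*$ the best arm of bandit $m$, minimizing a quadratic gives
\begin{equation}\label{eq:bai}
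 I_m(w;\mu_m)=\min_{g\in G_m\setminus\{g^*\}}\frac{2\De_{mg}^2}{b^2\,(1/w_g+1/w_{g^*})}.
\end{equation}
Since $\De_{mg^*}\le\De_{mg}$, this is at least $1$ whenever $w_g\ge b^2/\De_{mg}^2$ on $G_m$. Hence $\Ts\le\Hg$ and $T_m\le H_m$. As $H_m\ge1$, the claim follows from Theorem~\ref{th:main}.
\end{proof}

\subsection{The gain from shared evaluations}
By \eqref{eq:bai}, $I_m(w;\mu_m)\ge1$ forces $w_g\ge b^2/(2\De_{mg}^2)$ on $G_m$, so $\Hg/2\le\Ts\le\Hg$. A coalition costs as much as its most demanding member requires. With coalitions of size $r$, the gain $H/\Hg$ lies between $1$ and $r$. It equals $r$ exactly when the members of each coalition have equal gaps for it.

\subsection{Large sparse networks}
In auxiliary task learning and federated learning, the scores from one joint training run are usually dependent, since they share a data split and a trained model. If coalitions have at most $r$ members, Corollary~\ref{cor:ssnl} applies with $\varrho=Kr$, whatever this dependence is. As $\Hg\ge H/r$, entities of comparable complexity give
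\[
 h\le\bigl(1+O(K^2r^2/M)\bigr)\Hg .
\]
So in a large network with short candidate lists, the relative cost of not knowing the complexity vanishes. If coalitions contain almost all entities and their scores are dependent, the additive term dominates our bound.

\subsection{Variances and other questions}
For success/failure trials with success probabilities bounded away from $0$ and $1$, Lemma~\ref{le:families}(b) gives the exact Kullback--Leibler characteristic time as the leading term, which accounts for the variances of the arms. Each entity may also ask its own question: its top $k$ partner sets, a ranking of them, or whether any partner set is better than working alone. Prior knowledge about one entity, such as additive effects of its partners, can be encoded in $\Theta_m$ and is then reflected in $\Ts$.

\section{Discussion and Conclusion}\label{sec:discussion}

For one bandit, a fixed budget has an unavoidable multiplicative price. We have shown that for many bandits the price is additive, and of order at most $K$ times the characteristic time of one bandit when rewards are independent. The fixed-confidence characteristic time thereby acquires an exact fixed-budget meaning, as the amortized complexity. This holds for every identification question with a unique answer and every overlap pattern, and one anytime algorithm attains it on all instances.

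There is no conflict with the impossibility results for one bandit. Theorem~\ref{th:main} shows where they apply: with independent rewards, a constant-factor loss against $\Ts$ can be forced only on instances in which $\Tm$ is at least of order $\Ts/(\kappa K)$.

The constant $700$ has not been optimized. We have also not studied the running time or the numerical precision needed to compute the plans.

\section{Future Work}\label{sec:future}

\begin{itemize}
\item \textbf{The additive term for particular questions.} The factor $K$ is optimal over all questions. For BAI, the single-bandit theory suggests that it can be lowered to $\log K$ while keeping the coefficient $1$ of $\Ts$.
\item \textbf{Several correct answers.} In $\epsilon$-best arm identification the information is a maximum over the correct answers and is no longer concave, so Lemma~\ref{le:plan} does not apply directly.
\item \textbf{Using the dependence.} For dependent rewards, our $\Ts$ is defined through the marginal laws. Correlations within a trial can carry further information, and the amortized complexity in that case remains to be determined.
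\end{itemize}

\appendix
\section{Proofs of the Lemmata}

\begin{proof}[Proof of Lemma~\ref{le:families}]
In both cases \eqref{eq:D2} is the two-sided Chernoff bound, because projection onto $\X$ only moves an average towards the true mean. In case (a), \eqref{eq:D1} is the triangle inequality.

In case (b), let $\sigma^2(x)\in[\sigma_-^2,\sigma_+^2]$ be the variance at mean $x\in\X$. For fixed $z$, the function $f(x)=d(x,z)$ satisfies $f(z)=f'(z)=0$ and $f''(x)=1/\sigma^2(x)$. This gives $d(x,z)\ge(x-z)^2/(2\sigma_+^2)$. The function $2f/\sigma_-^2-(f')^2$ vanishes at $z$. Its derivative $2f'\,(1/\sigma_-^2-f'')$ is nonpositive to the left of $z$ and nonnegative to the right. Hence $(f')^2\le2f/\sigma_-^2$, so $\sqrt f$ is Lipschitz with constant $1/\sqrt{2\sigma_-^2}$. Therefore
\[
 \bigl|\sqrt{d(x,z)}-\sqrt{d(y,z)}\bigr|\le\frac{|x-y|}{\sqrt{2\sigma_-^2}}
 \le\sqrt{\frac{\sigma_+^2}{\sigma_-^2}\,d(x,y)}.\qedhere
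\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:F}]
The first claim follows from the identity
\[
 (\sqrt p+\sqrt q)^2=\inf_{0<\gamma<1}\Bigl(\frac p\gamma+\frac q{1-\gamma}\Bigr),\qquad p,q\ge0.
\]
The upper bound on $\sqrt{F_m}$ holds by definition. For the lower bound we omit the argument $w$. Take any $\theta'\in\Theta_m$ and $\lambda\in\Alt_m(\theta')$, and let
\[
 Q=\sqrt{D(\theta',\lambda)}+\sqrt{\kappa D(x_m,\theta')}.
\]
Then $Q\ge\sqrt{D(x_m,\lambda)}$ by \eqref{eq:triangle}, and $Q\ge\sqrt{D(x_m,\theta')}$ because $\kappa\ge1$. The points $\theta'$ and $\lambda$ have different answers, so at least one of them, say $\lambda'$, lies in $\Alt_m(\theta)$. By \eqref{eq:triangle} again,
\[
 Q\ge\sqrt{D(x_m,\lambda')}\ge\sqrt{D(\theta,\lambda')}-\sqrt{\kappa D(x_m,\theta)}
 \ge\sqrt{I_m(\theta)}-\sqrt{\kappa D(x_m,\theta)}.
\]
The infimum of $Q$ over $\theta'$ and $\lambda$ is $\sqrt{F_m}$.
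\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:plan}]
The function $\Psi$ is concave and upper semicontinuous in $w$ on the compact convex set $\triangle$, and linear in $\xi$ on the convex set $\Xi$. The minimax theorem of \citet{sion1958} then gives
\[
 \max_{w\in\triangle}\inf_{\xi\in\Xi}\Psi(w,\xi)=\inf_{\xi\in\Xi}\max_{w\in\triangle}\Psi(w,\xi).
\]
As $\Psi$ is homogeneous in $w$, it suffices to find, for each fixed scenario, a nonzero allocation $w$ with $\Psi(w,\xi)\ge|w|$. Put
\[
 \eta_m=\sum_{g\in G_m}v_g\alpha_{mg},\qquad\eta=\frac1{16\kappa\varrho}\sum_m\eta_m .
\]
We distinguish three cases.

\medskip\textbf{Case 1.} $\sum_{g\in G_m}\beta_{mg}\ge1/4$ for some $m$.
Then $\Psi(\one_m,\xi)\ge K=|\one_m|$.

\medskip\textbf{Case 2.} $\eta\ge1$.
Then $\Psi(v,\xi)\ge\eta\ge|v|$.

\medskip\textbf{Case 3.} Neither of the above holds.
By \eqref{eq:S2}, each bandit $m$ has an allocation $u^m$ with $|u^m|=4\tau$ and $F_m(u^m)\ge1$. We inflate $Tv$ by the factor $1+\eta$ and fill the remaining deficits with multiples of the $u^m$.

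Let $\zeta_m=\sqrt{K\eta_m}$. By \eqref{eq:S1} and the Cauchy--Schwarz inequality, $\sqrt{TF_m(v)}\ge1-\pi_m-\zeta_m$. Since $y^2\ge2y-1$, it follows that $TF_m(v)\ge1-2\pi_m-2\zeta_m$. Using $\eta<1$, the deficit of bandit $m$ satisfies
\[
 f_m:=\bigl(1-(1+\eta)TF_m(v)\bigr)_+\le4\pi_m+(4\zeta_m-\eta)_+ .
\]
If $\eta=0$, then all $\zeta_m$ vanish. If $\eta>0$, then $(4\zeta_m-\eta)_+\le4\zeta_m^2/\eta=4K\eta_m/\eta$. In either case
\[
 \sum_mf_m\le4\varrho+64\kappa\varrho K\le68\kappa\varrho K .
\]
Let $w=(1+\eta)Tv+\sum_mf_mu^m$. Then $|w|\le(1+\eta)T+272\kappa\varrho K\tau$. By superadditivity $F(w)\ge1$, and in particular $w\ne0$. Finally, $w$ dominates $Tv$, so
\[
 \Psi(w,\xi)\ge T+272\kappa\varrho K\tau+T\eta\ge|w|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:event}]
Let $\gamma=a/(1+a)$, so that $\gamma a\ge a-1$. If a nonnegative variable $Q$ satisfies $\Prob{Q>u}\le ce^{-u}$ for all $u\ge0$, then
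\[
 \Ex e^{\gamma Q}=1+\int_0^\infty\gamma e^{\gamma u}\,\Prob{Q>u}\,du\le1+ca .
\]
By \eqref{eq:D2} and a union bound, $V_m$ is a sum of $K$ independent variables of this kind with $c=2n$. Likewise, $U_m$ is a sum of at most $K\log_2(n+1)$ independent variables with $c=2$. Since $a\le n/700$ and $n\ge2$,
\[
 \Ex e^{\gamma V_m}\le(n+1)^{2K}\le e^L,\qquad
 \Ex e^{\gamma U_m}\le(n+1)^{K\log_2(n+1)}\le e^{3L/4}.
\]
H\"older's inequality and $L\ge2$ give
\[
 \Ex e^{\gamma W_m/4}\le e^{1/4}\bigl(\Ex e^{\gamma U_m}\bigr)^{3/4}\bigl(\Ex e^{\gamma V_m}\bigr)^{1/4}
 \le e^{1/4+13L/16}\le e^L .
\]
The graph of Definition~\ref{def:dep} has maximum degree less than $\varrho$, so it has a proper colouring with $\varrho$ colours. Bandits of one colour have mutually independent reward tables. By H\"older's inequality over the colours,
\[
 \Ex e^{\gamma W/(4\varrho)}\le\prod_m\bigl(\Ex e^{\gamma W_m/4}\bigr)^{1/\varrho}\le e^{ML/\varrho}.
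\]
Markov's inequality now yields $\Prob{W\ge4\varrho a}\le e^{1-a+ML/\varrho}$. Moreover, $V_m$ is independent of $Y_m$, and $Y_m\le W$. Hence
\[
 \Prob{2+V_m+\frac{Y_m}{8\varrho}\ge a}
 \le e^{2\gamma-\gamma a}\;\Ex e^{\gamma V_m}\;\Ex e^{\gamma Y_m/(8\varrho)}
 \le e^{3-a+L+ML/\varrho}.
\]
The claim follows by a union bound, since $e^3M+e^{1-L}\le21M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:change}]
We may assume that the strategy makes exactly $n$ pulls. Choose a sequence of budgets along which $(\Ex_\mu[n_g]/n)_g$ converges to some $w\in\triangle$. Let $\mathcal G$ be the event that all answers are the correct ones for $\mu$. Then $\mathbb{P}_\mu(\mathcal G)\to1$ because $h(\mu)<\infty$, and under $\lambda$ the event $\mathcal G$ implies an error. The chain rule and the data processing inequality for the Kullback--Leibler divergence \citep[see][]{garivier2019} give
\[
 \sum_g\Ex_\mu[n_g]\,\KL_g(\mu,\lambda)\ge\mathbb{P}_\mu(\mathcal G)\log\frac1{\mathbb{P}_\lambda(\mathcal G)}-\log2 .
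\]
Divide by $n$ and pass to the limit along the chosen sequence.
\end{proof}

\end{document}
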